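# Tight Limits of State Space Reduction for Task Offloading with Firm Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station that offloads tasks with firm deadlines to an intermittently available server must solve a Dynamic Programming (DP) equation on an infinite state space. Doan et al. reduced this equation to a finite set of "lean" states. We determine how far such a reduction can go, in terms of the maximum deadline $N$. First, there are $\Theta((16/3)^N N^{-3/2})$ lean states, but the optimal cost is a linear function plus two terms, each read from a table of size $\Theta(4^N N^{-3/2})$. Second, consider any optimal controller that keeps a finite label, updates it from the observed events, and knows the time and the queue length. For a system that starts empty, the number of labels needed in the worst case is
$$4^N\exp\!\big(-\kappa N^{1/3}+O(N^{1/6})\big),\qquad \kappa=3\left(\tfrac{\pi\ln 2}{2}\right)^{2/3}\approx 3.175 .$$
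The instance attaining this bound has exponentially small parameters. Third, an exponential lower bound also holds for fixed parameters, provided that the arrival rate is below the service rate, every deadline has a small positive probability, and the horizon is at least $3N$. It holds even if each decision may lose a small constant. The lower bounds concern the number of states, not running time.

## I. Introduction

In Mobile Edge Computing, a base station (BS) with limited capacity can pass tasks to a remote server. When deadlines are firm and the server is only sometimes reachable, the BS must decide which tasks to give up before it knows whether it could have processed them. This decision can depend on the deadlines of all waiting tasks, so the main obstacle to computing it is the size of the state space.

### A. Motivation and Related Works

Doan, Araujo, Kranakis, Lambadaris and Viniotis [1] formulate this problem as a DP equation. They introduce *reduced* states, which they count by the Catalan number $C_N$, and a larger finite set of *lean* states. They prove that the cost of any state equals the cost of its lean state plus a linear correction. The extended version [2] uses the same reduction. To our knowledge, the lean states have not been counted, and no lower bound for this kind of reduction has been published.

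Exact aggregation of Markov decision processes is studied in general in [3], [4]. Our lower bounds use the distinguishing-sequence method of automata theory [5]. The difficulty is that the automaton is the unknown solution of a DP equation. We also use a discrete convexity technique from inventory theory [6]–[8]. The states left by our reduction turn out to be in bijection with the *rushed Dyck paths* of Asinowski and Jelínek. The asymptotic number of these paths, including the constant $\kappa$, is due to Durhuus and Ünel [10]; see Bacher [9].

### B. Novelty and Main Contributions

We keep the model of [1] unchanged.

- **A smaller exact reduction.** A lean state is assembled from two reduced states. We show that the optimal cost separates additively in these two parts (Theorem 1). This saves a factor $\Theta((4/3)^N)$ over the table of all lean states (Proposition 1).
- **A matching lower bound.** For a system that starts empty, our reduction is worst-case optimal up to a factor $\exp(O(N^{1/6}))$ (Theorem 2). Such a system can visit only $C_{N+1}$ states. The best saving that an exact reduction can guarantee over listing them all is therefore $\exp((\kappa+o(1))N^{1/3})$.
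- **A lower bound for fixed parameters.** With uniform deadlines, service probability $\mu$, arrival rate $\nu<\mu$ and horizon at least $3N$, exponentially many states are needed. The base of our bound tends to 4 as $\mu-\nu\to1$ (Theorem 3).

Sections II and III give the model and the DP equation. Section IV presents the reduction, and Section V studies marginal costs. Section VI states the lower bounds. Section VII gives numerical values, and Section VIII concludes. The proofs of the theorems, lemmas and proposition are in Sections IX, X and XI.

## II. System Model

The state is $\mathbf s=(n_1,\dots,n_N)\in\mathbb Z_+^N$, where $n_i$ tasks have deadline $i$. Four events occur in each slot, in the following order. All random choices are independent.

1. **Offloading.** An autonomous mobile agent (AMA) is present with probability $p_u$. If it is, the BS may offload any number of its most imminent tasks, at cost $C_o>0$ each.
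2. **Deadline shifting.** Tasks with deadline 1 expire, at cost $C_p>C_o$ each. The other deadlines decrease by one.
3. **Arrival.** One task with deadline $k$ arrives with probability $p_k$, for $1\le k\le N$. The value $k=0$ means that nothing arrives.
4. **Local processing.** With probability $\mu$, the most imminent task, if any, is processed. We write $b=1$ if this opportunity occurs and $b=0$ otherwise.

We assume $0<p_u<1$ and $0<\mu<1$, and put $q=1-p_u$.

Let $|\mathbf s|$ be the number of tasks, $S_m=n_1+\dots+n_m$, and $Q_m=|\mathbf s|-S_m$. We list the deadlines as $d_1\ge\dots\ge d_{|\mathbf s|}$ and call the last one $d_{\min}(\mathbf s)$. We also use the following operations:

- $\mathbf s^{[j]}$ keeps the $j$ least imminent tasks.
- $\mathbf s^-$ removes the most imminent task, with $\mathbf 0^-=\mathbf 0$.
- $\mathbf s_{\le X}$ keeps the tasks with deadline at most $X$.
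- $\theta\mathbf s=(n_2,\dots,n_N,0)$.

Let $\mathbf e_k$ be the $k$-th unit vector, with $\mathbf e_0=\mathbf 0$. Events 2–4 map $\mathbf s$ to $\Phi\mathbf s$, which is $\theta\mathbf s+\mathbf e_k$ if $b=0$ and $(\theta\mathbf s+\mathbf e_k)^-$ if $b=1$.

## III. Dynamic Programming Formulation

Let $J_T(\mathbf s)$ be the minimum expected total cost over $T$ slots. Let $W_T(\mathbf s)$ be the same minimum when nothing is offloaded in the first slot. With $J_0=0$, the DP equation of [1] reads
$$W_T(\mathbf s)=C_pn_1+\mathbb E\,J_{T-1}(\Phi\mathbf s),\tag{1}$$
$$J_T(\mathbf s)=qW_T(\mathbf s)+p_u\min_{0\le j\le|\mathbf s|}\big\{C_o(|\mathbf s|-j)+W_T(\mathbf s^{[j]})\big\}.\tag{2}$$
Here $j$ is the number of tasks kept. A decision is *$\delta$-optimal* if it attains the minimum in (2) to within $\delta$.

A task whose deadline exceeds the remaining horizon cannot expire, and it never delays a task that can. As in [1], we delete such tasks. Thus, with $T$ slots left, all deadlines are at most $T$, and an arrival with $k\ge T$ counts as $k=0$.

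## IV. Computational Load Reduction

### A. Reduced State Space

**Definition 1.** *A state is* reduced *if $S_m\le m-1$ for all $m\ge1$; equivalently, $d_i+i\ge|\mathbf s|+2$ for all $i$. It is* reachable *if $Q_m\le N-m$ for $0\le m\le N$; equivalently, $d_i+i\le N+1$ for all $i$.*

There are $C_N=\binom{2N}{N}/(N+1)$ reduced states [1, Lemma 1]. Let $r(\mathbf s)$ be the reduced state obtained by removing as few of the most imminent tasks as possible. Our first observation is that $r(\mathbf s)$ can be updated without knowing $\mathbf s$.

**Lemma 1.** *For every $\mathbf s$, $k$ and $b$, we have $r(\Phi\mathbf s)=r(\Phi\,r(\mathbf s))$.*

*Proof:* See Section X-A.

Let $R_{N,w}$ be the number of reachable reduced states with $N-w$ tasks, and let $R_N=\sum_{w=1}^N R_{N,w}$.

**Lemma 2.** *There are $C_{N+1}$ reachable states, and a system that starts empty visits no others. If all $p_k>0$ and $T\ge2N$, each of them occurs at time $N$ along a history of positive probability without AMA visits.*

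*The number $R_{N,w}$ counts the integer sequences $y_1,\dots,y_{N-w}\in[0,w-1]$ with $y_{i+1}\le y_i+1$. With $h=w+2$,*
$$R_{N,w}=\frac2h\sum_{i=1}^{h-1}(-1)^{i+1}\sin^2\frac{i\pi}{h}\,\Big(2\cos\frac{i\pi}{h}\Big)^{2N-w}.\tag{3}$$
*Moreover, $R_N=\Theta\big(4^Ne^{-\kappa N^{1/3}}N^{-5/6}\big)$.*

*Proof:* See Section X-B.

### B. Lean State Space

A second reduced state $\gamma(\mathbf s)$ is built greedily from the most imminent tasks:
$$\gamma_j=\min\{n_j,\ j-1-(\gamma_1+\dots+\gamma_{j-1})\}.$$
The *lean state* of $\mathbf s$ is the componentwise maximum of $\gamma(\mathbf s)$ and $r(\mathbf s)$ [1, Definition 3].

**Example 1.** For $\mathbf s=(0,5,5,5,5)$ we have $\gamma(\mathbf s)=(0,1,1,1,1)$ and $r(\mathbf s)=(0,0,0,0,4)$. The lean state is $(0,1,1,1,4)$.

**Proposition 1.** *For $T\ge N$, the number of lean states is $\Theta((16/3)^NN^{-3/2})$.*

*Proof:* See Section XI.

The two parts of a lean state never need to be stored together.

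**Theorem 1.** *For every $T$ there are functions $U_T$ and $V_T$ on the reduced states such that, for every $\mathbf s$ with deadlines at most $T$,*
$$J_T(\mathbf s)=\sum_{j=1}^N\big(C_o+(C_p-C_o)q^j\big)n_j+U_T(\gamma(\mathbf s))+V_T(r(\mathbf s)).\tag{4}$$
*Some optimal number of tasks to keep depends only on $T$ and $r(\mathbf s)$, and is at most $|r(\mathbf s)|$.*

*The two tables and these decisions are computed from the tables for $T-1$ in $C_N\,\mathrm{poly}(N)$ arithmetic operations. For a system that starts empty, $R_N$ entries of each table suffice.*

*Proof:* See Section IX-A.

## V. Properties of Optimal Policy and Cost Function

In this section no tasks are deleted, which does not change $J_T$ or $W_T$. We scale the costs so that $C_o=1$ and $C_p=1+\eta$.

### A. Convexity and the Marginal Gain

The next lemma is close to Proposition 2 and Lemma 3 of [1]. We include a short independent proof.

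**Lemma 3.** *The functions $J_T$ and $W_T$ are nondecreasing in $(S_1,\dots,S_N)$. Adding a task raises each by at most $C_p$. The function $j\mapsto W_T(\mathbf s^{[j]})$ is convex.*

*Proof:* See Section X-C.

Define the gain from keeping the most imminent task by
$$a_T(\mathbf s)=1-W_T(\mathbf s)+W_T(\mathbf s^-)\in[-\eta,1].$$
The cost of keeping $j$ tasks is a constant minus $\sum_{i\le j}a_T(\mathbf s^{[i]})$, and these terms are nonincreasing in $i$. So, for $\mathbf s\neq\mathbf 0$:

- If $a_T(\mathbf s)>\delta$, the only $\delta$-optimal decision is to keep all tasks.
- If $a_T(\mathbf s)<-\delta$, keeping all tasks is not $\delta$-optimal.

Put $\psi(v)=\max\{v,qv\}$. Considering the two signs of $a_T(\mathbf s)$ in (2) gives
$$1-J_T(\mathbf s)+J_T(\mathbf s^-)=\psi(a_T(\mathbf s)).\tag{5}$$

### B. The System Without Arrivals

Set $a(\mathbf 0)=1$, and set $a(\mathbf s)=-\eta$ if $n_1>0$. In all other cases, set
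$$a(\mathbf s)=\mu\,\psi\big(a((\theta\mathbf s)^-)\big)+(1-\mu)\,\psi\big(a(\theta\mathbf s)\big).\tag{6}$$
Then $a(\mathbf s)\in[-\eta,1]$.

Let $A_m$ and $B_m$ count the arrivals and the processing opportunities in the first $m$ slots. Put $\tau(\mathbf s)=\inf\{m\ge1:S_m>B_{m-1}\}$. This is the slot of the first expiration when there are no arrivals and no offloading.

**Lemma 4.** *In (i)–(iii), let $\mathbf s\ne\mathbf 0$, $K=|\mathbf s|$ and $d=d_{\min}(\mathbf s)$.*

- *(i) $a(\mathbf s)\ge-\eta q^{d-1}$.*
- *(ii) $a(\mathbf s)\le\mathbb P(\tau(\mathbf s)=\infty)-\eta((1-\mu)q)^{d-1}$.*
- *(iii) If $\mathbf s$ is reduced and $\mu\le q$, then $a(\mathbf s)\ge\mu^K-K\eta q^{d-1}$.*
- *(iv) For any two states, $|a(\mathbf s)-a(\mathbf s')|\le(1+\eta)\,\mathbb P(\tau(\mathbf s)\ne\tau(\mathbf s'))$.*
- *(v) If $1\le d<d'$ and $\mathbf y$ has no deadline below $d'$, then $a(\mathbf y+\mathbf e_{d'})-a(\mathbf y+\mathbf e_d)\ge\eta p_u((1-\mu)q)^{d-1}$.*

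*Proof:* See Section X-D.

### C. The Effect of Arrivals

Put $\pi_X(\mathbf 0)=0$. For $\mathbf s\neq\mathbf 0$, put
$$\pi_X(\mathbf s)=\mathbb P\big(S_m+A_{m-1}>B_{m-1}\text{ for some }m\ge\max\{X+1,d_{\min}(\mathbf s)\}\big).$$

**Lemma 5.** *Let $0\le X\le N$ and $X<T$.*

- *(a) If $\mathbf s=\mathbf s_{\le X}$, then $|a_T(\mathbf s)-a(\mathbf s)|\le(1+\eta)X(1-p_0)$.*
- *(b) For every $\mathbf s$, $|a_T(\mathbf s)-a(\mathbf s_{\le X})|\le(1+\eta)\big(X(p_1+\dots+p_X)+\pi_X(\mathbf s)\big)$.*

*Proof:* See Section X-E.

## VI. Limits of State Space Reduction

### A. State Reductions

**Definition 2.** *A* state reduction *keeps a label $\zeta_t$ from a finite set $\mathcal Z_t$. The initial label is a function of the initial state.*

*The decision in slot $t$ is a function of $(t,\zeta_t,|\mathbf s_t|)$. The next label is a function of this triple, the presence of the AMA, and the events $k,b$ of the slot.*

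*The* size *of the reduction is $\max_t|\mathcal Z_t|$. It is* $\delta$-accurate *if every decision made with positive probability is $\delta$-optimal. It is* exact *if it is $0$-accurate.*

A reduction is exact precisely when its policy attains the optimal cost. The functions in the definition are arbitrary and may depend on all system parameters. A reduction need not reproduce costs, so any correction terms are allowed.

Call two states *$\delta$-separated* if some common sequence of fewer than $N$ slots without AMA visits has two properties:

1. The two queue lengths agree throughout, including at the start and the end.
2. For all $T>N$, one final state has $a_T>\delta$ and the other has $a_T<-\delta$.

**Lemma 6.** *Suppose that all $p_k>0$, that $T\ge3N$, and that the system starts empty. If $\mathcal F$ is a set of pairwise $\delta$-separated reachable states, then every $\delta$-accurate reduction has size at least $|\mathcal F|$.*

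*Proof:* See Section X-F.

### B. The Worst Case

For each instance with maximum deadline $N$, take the least size of an exact reduction for the empty initial state. Let $M_N$ be the largest such size over all parameters and horizons.

**Theorem 2.** *As $N\to\infty$,*
$$4^N\exp\!\big(-\kappa N^{1/3}-O(N^{1/6})\big)\ \le\ M_N\ \le\ R_N=\Theta\big(4^Ne^{-\kappa N^{1/3}}N^{-5/6}\big).$$
*For each large $N$, a single choice of parameters gives the lower bound for all $T\ge3N$. If arbitrary initial states must be handled, the lower bound still applies and size $C_N$ suffices.*

*Proof:* See Section IX-B.

**Remark 1.** Aggregation is often defined through transition laws [3]. Suppose that states with equal labels and queue lengths share an optimal decision. Suppose also that they have the same law of the next label, both under that decision and without the AMA.

The lower bound covers this notion too. In our instance, the $2N+2$ probabilities of the events $(k,b)$ have distinct subset sums. Equal laws therefore force equal next labels for each event, which gives a reduction in the sense of Definition 2.

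### C. Fixed Parameters

The instance of Theorem 2 has exponentially small $q$, $\mu$, $\eta$ and arrival rate. Exponential size does not depend on such extreme choices. Put
$$\chi(\lambda)=\frac{(1+\lambda)^{1+\lambda}}{\lambda^{\lambda}},$$
which increases from 1 to 4 on $(0,1)$.

**Theorem 3.** *Fix $p_u\in(0,1)$, $C_p>C_o>0$, $0<\nu<\mu<1$ and $1<\beta<\chi(\mu-\nu)$. There are $\epsilon,\delta>0$ and $N_0$ with the following property.*

*Let $N\ge N_0$, $T\ge3N$, $1-p_0\le\nu$, and $0<p_k\le\epsilon$ for $1\le k\le N$. Then every $\delta$-accurate reduction for the empty initial state has size at least $\beta^N$.*

*Proof:* See Section IX-C.

The uniform law $p_k=\nu/N$ satisfies the hypothesis for all large $N$. The tolerance $\delta$ applies to each decision, not to the expected total cost.

## VII. Numerical Results

The following exact counts come from the descriptions in Sections X-B and XI. Theorem 1 stores two tables of reduced states, so in this range it improves on the lean table from $N=5$ onward.

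| $N$ | Lean | Reduced | Reachable | Reachable and reduced |
|---|---|---|---|---|
| 3 | 6 | 5 | 14 | 4 |
| 4 | 22 | 14 | 42 | 9 |
| 5 | 89 | 42 | 132 | 22 |
| 6 | 380 | 132 | 429 | 57 |

Table I of [1] uses $p_u=\mu=0.7$, $p_0=0.5$, $C_p=3$, $C_o=1$ and uniform deadlines. Since $\chi(0.2)=1.717\ldots$, these parameters require at least $1.7^N$ labels for all large $N$ and $T\ge3N$.

## VIII. Conclusion

Separating the cost lowers the growth rate of the DP table from $16/3$ to $4$. In the worst case, no exact state reduction has a smaller growth rate. For a system that starts empty, the second-order term is also determined.

We do not claim that the base in Theorem 3 is optimal for each fixed parameter set. For arbitrary initial states, a factor $\exp(O(N^{1/3}))$ remains between our bounds. The lower bounds do not restrict algorithms that reread the full deadline vector at each decision.

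## IX. Appendix A: Proofs of Theorems

### A. Proof of Theorem 1

Put $\Delta=C_p-C_o$, $g_0=0$, and
$$g_T(\mathbf s)=n_1+q\,\mathbb E\,g_{T-1}(\Phi\mathbf s).\tag{7}$$
Then $qg_T$ is the expected number of expirations before the first AMA visit. The map $\Phi$ preserves the componentwise order, so $g_T$ is nondecreasing in each $n_i$.

**Step 1: the part that depends on $\gamma$.** Call $\mathbf s$ *saturated at $j$* if $n_{i+1}+\dots+n_j\ge j-i$ for $1\le i<j$. We claim that in this case, for $j\le T$,
$$g_T(\mathbf s+\mathbf e_j)=g_T(\mathbf s)+q^{j-1}.\tag{8}$$
For $j=1$ this follows from (7).

Let $j\ge2$ and $\mathbf u=\theta\mathbf s+\mathbf e_k$. For $0\le i<j-1$, the state $\mathbf u$ has at least $j-1-i$ tasks with deadlines in $(i,j-1]$. In particular, it has a task with deadline $j-1$. Hence $\Phi(\mathbf s+\mathbf e_j)=\Phi\mathbf s+\mathbf e_{j-1}$.

Now take $i\ge1$. If processing removes a task from $(i,j-1]$, then $\mathbf u$ has no deadline at most $i$. That interval then held at least $j-1$ tasks, and it keeps at least $j-2\ge j-1-i$. So $\Phi\mathbf s$ is saturated at $j-1$, and (8) follows by induction.

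If $n_j>\gamma_j$, then $\gamma_1+\dots+\gamma_j=j-1$. Since $\gamma(\mathbf s)$ is reduced, it is saturated at $j$, and so is every state containing it. Adding the missing tasks one at a time gives
$$g_T(\mathbf s)=g_T(\gamma(\mathbf s))+\sum_jq^{j-1}(n_j-\gamma_j).\tag{9}$$

**Step 2: the part that depends on $r$.** Put $V_0=0$. For a reduced state $\mathbf u$, define
$$Y_T(\mathbf u)=\mathbb E\big[C_o(|\Phi\mathbf u|-|\mathbf u|)+V_{T-1}(r(\Phi\mathbf u))\big],\tag{10}$$
$$V_T(\mathbf u)=qY_T(\mathbf u)+p_u\min_{0\le j\le|\mathbf u|}\big\{\Delta g_T(\mathbf u^{[j]})+Y_T(\mathbf u^{[j]})\big\}.\tag{11}$$
We prove by induction on $T$ that
$$J_T(\mathbf s)=C_o|\mathbf s|+q\Delta g_T(\mathbf s)+V_T(r(\mathbf s)).\tag{12}$$

The state $\theta\mathbf s$ is empty exactly when $r(\mathbf s)$ is empty. Hence $|\Phi\mathbf s|-|\mathbf s|+n_1=|\Phi r(\mathbf s)|-|r(\mathbf s)|$. Substitute (12) for $T-1$ into (1) and apply Lemma 1. This gives
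$$W_T(\mathbf s)=C_o|\mathbf s|+\Delta g_T(\mathbf s)+Y_T(r(\mathbf s)).$$
Keeping $j$ tasks therefore costs $C_o|\mathbf s|+\Delta g_T(\mathbf s^{[j]})+Y_T(r(\mathbf s^{[j]}))$.

For $j\ge|r(\mathbf s)|$, the last term is constant and the middle term is nondecreasing. So the minimum may be restricted to $j\le|r(\mathbf s)|$, where $\mathbf s^{[j]}=r(\mathbf s)^{[j]}$ is reduced. This proves (12) and the claim about the optimal decision.

**Step 3: the tables.** Equations (9) and (12) give (4), with
$$U_T(\mathbf u)=\Delta\Big(qg_T(\mathbf u)-\sum_jq^ju_j\Big).$$
By (7) and (9)–(11), each table entry takes $\mathrm{poly}(N)$ operations and lookups. Reachable states are closed under $\Phi$ and under removal of tasks. Entries at reachable reduced states therefore refer only to other such entries. ∎

### B. Proof of Theorem 2

**Upper bounds.** Use the label $r(\mathbf s_t)$. By Theorem 1, it determines an optimal number of tasks to keep and the state left after offloading. By Lemma 1, it can be updated from the events. It takes at most $C_N$ values, and at most $R_N$ values from the empty state.

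**The instance.** For large $N$, put
$$w=\big\lceil(2\pi^2N/\ln2)^{1/3}\big\rceil-2,\qquad D=\lceil\sqrt w\rceil,\qquad H=N-w-2D.$$
With $z=2^{-N-2}$, choose
$$q=z^2,\qquad\mu=q^D,\qquad C_o=1,\qquad\eta=zq^{DH+1}.$$
With $\epsilon=\eta\mu^N/(8N)$, choose $p_k=\epsilon(\mu/4)^k$ for $k\ge1$, so that $1-p_0\le\epsilon$.

In the sequence $p_0(1-\mu),\,p_0\mu,\,p_1(1-\mu),\,p_1\mu,\dots$, each term is less than half of the previous one. This gives the distinct subset sums used in Remark 1.

**The optimal decisions.** Let $\mathbf s\ne\mathbf 0$ be reduced, with $K$ tasks and $d=d_{\min}(\mathbf s)$. Note that $\eta q^{d-1}=zq^{DH+d}$.

- If $DK\le DH+d$, then $\eta q^{d-1}\le z\mu^K$. Lemma 4(iii) gives $a(\mathbf s)\ge\mu^K(1-Nz)\ge\mu^K/2$.
- If $DK\ge DH+d+1$, then $\mu^K\le z\eta q^{d-1}$. Also, $\mathbb P(\tau(\mathbf s)=\infty)\le\mathbb P(B_{N-1}\ge K)\le2^N\mu^K$. Lemma 4(ii) gives
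$$a(\mathbf s)\le\eta q^{d-1}\big(2^Nz-(1-\mu)^N\big)\le-\eta q^{d-1}/2.$$

In both cases $|a(\mathbf s)|\ge\eta\mu^N/2$. For $T>N$, Lemma 5(a) gives $|a_T(\mathbf s)-a(\mathbf s)|\le\eta\mu^N/4$. Hence
$$a_T(\mathbf s)>0\ \text{ if }K\le H+d/D,\qquad a_T(\mathbf s)<0\ \text{ otherwise}.\tag{13}$$
The rule (13) compares the queue length with the earliest deadline. We use it to read any one deadline of a state.

**A separated family.** Let $\mathcal F$ consist of the states with $H$ tasks such that
$$N+2-w\le d_i+i\le N+1\qquad(1\le i\le H).$$
These states are reachable and reduced. Setting $y_i=d_i+i-(N+2-w)$ in Lemma 2 shows that $|\mathcal F|=R_{N-2D,w}$.

Take distinct $\mathbf s,\mathbf s'\in\mathcal F$, named so that $d_j<d'_j$ for some $j$. Choose $t$ such that
$$N-w-D<t+j\le N-w\qquad\text{and}\qquad D\text{ divides }d'_j-t.$$
Put $d=d_j-t$, $d'=d'_j-t$ and $K=H+d'/D$. Then $2\le d<d'\le w+D$. Since $w\le D^2$,
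$$j\le K\le H+D+1\le t+j\le N-w .$$
In particular, $0\le H-j\le K-j\le t<N$.

Run both states for $t$ slots without the AMA. Let processing occur in exactly the first $H-j$ slots. Let a task with deadline $N$ arrive in exactly the last $K-j$ slots.

The new tasks are less imminent than all old ones. Both initial states are reduced, so their $H-j$ most imminent tasks are processed before expiring. Their other tasks end with deadlines at least $d\ge2$. Nothing expires, and the queue lengths agree throughout.

Both final states have $K$ tasks, and both are reduced:

- For each new task, deadline plus rank equals $N+1\ge K+2$.
- An old task of rank $i\le j$ ends with rank $i+K-j$. Its deadline plus rank is at least $(N+2-w)+K-(t+j)\ge K+2$.

The earliest deadlines are $d$ and $d'$, and $H+d/D<K=H+d'/D$. By (13), the two states are $0$-separated. Lemma 6 gives $M_N\ge R_{N-2D,w}$.

**The estimate.** Apply (3) with $n=N-2D$ in place of $N$. The terms $i=1$ and $i=h-1$ are equal and positive. All other terms together are smaller by a factor $\exp(-\Omega(N^{1/3}))$. Using $\ln\cos v=-v^2/2+O(v^4)$, we obtain
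$$\ln R_{n,w}=n\ln4-h\ln2-\frac{\pi^2n}{h^2}+O(\ln N)=N\ln4-\kappa N^{1/3}-O(N^{1/6}).\qquad∎$$

### C. Proof of Theorem 3

Scale the costs so that $C_o=1$. By Stirling's formula, there are positive integers $c,\ell$ with
$$\lambda:=c/\ell<\mu-\nu\qquad\text{and}\qquad\binom{\ell+c-1}{c}>\beta^\ell .$$

**Constants.** We choose the following in order. None depends on $N$.

1. By the strong law of large numbers, choose $d\ge2$ such that
$$(1+\eta)\,\mathbb P(\lambda m+2c+1>B_{m-1}\text{ for some }m\ge d)\le1 .$$
Put $\sigma=\eta p_u((1-\mu)q)^{d-1}$.

2. For an integer $x$, let $Z=\sup_{n\ge0}\{\lambda n+2c-(B_{x-1+n}-B_{x-1})\}$. This variable is almost surely finite and independent of $B_{x-1}$, and its law does not depend on $x$. The largest atom of $B_{x-1}$ tends to zero as $x\to\infty$. So we can choose $x\ge d+\ell$ such that, for every integer $v$,
$$(1+\eta)\,\mathbb P(0\le B_{x-1}-v\le Z)\le\sigma/3 .$$

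3. Since $\lambda+\nu<\mu$, choose $X\ge x$ such that
$$(1+\eta)\,\mathbb P(\lambda m+2c+x+1+A_{m-1}>B_{m-1}\text{ for some }m>X)\le\sigma/12$$
at arrival rate $\nu$. The bound then holds at every lower rate.

4. Put $\epsilon=\sigma/(12(1+\eta)X^2)$ and $\delta=\sigma/7$. Assume from now on that $N\ge2X$.

**The family.** Put $N_1=d+x+c$. Take $\lfloor(N-N_1)/\ell\rfloor-1$ consecutive blocks of $\ell$ deadlines, starting at $N_1+1$. Let $\mathcal F$ consist of the states with exactly $c$ tasks in each block and none elsewhere. Then $|\mathcal F|\ge\beta^N$ for large $N$.

For each state in $\mathcal F$, any $n$ consecutive deadlines hold at most $\lambda n+2c$ tasks. We have $S_m\le m-N_1+c$ for $m>N_1$, so the state is reduced. The last block ends at some $E\le N-\ell$. For $m<E$ we have $Q_m\le\lambda(E-m)+c\le N-m$, so the state is reachable.

**The separating sequence.** Take distinct $\mathbf s,\mathbf s'\in\mathcal F$, each with $K$ tasks. Let $j$ be the least index with $d_j\ne d'_j$, and assume $d_j<d'_j$. These two deadlines lie in the same block. Put $t=d_j-d$. Then $t<N$ and
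$$K-j\le S_{d_j}\le d_j-N_1+c=t-x .$$

Run both states for $t$ slots without the AMA, with processing in exactly the first $K-j$ slots. For a parameter $0\le i\le x$, let tasks arrive in exactly the last $i$ slots, with successive deadlines $x+i-1,\dots,x$.

Nothing expires, and the queue lengths agree. The final states are
$$\mathbf y+i\mathbf e_x+\mathbf e_d\qquad\text{and}\qquad\mathbf y+i\mathbf e_x+\mathbf e_{d'}.$$
Here $d<d'<d+\ell$, and the common part $\mathbf y$ has no deadline below $d'$.

**The choice of $i$.** Define
$$f(i)=a(\mathbf y_{\le X}+i\mathbf e_x+\mathbf e_d),\qquad f'(i)=a(\mathbf y_{\le X}+i\mathbf e_x+\mathbf e_{d'}).$$
Lemma 4 gives three facts:

- By (v), $f'(i)\ge f(i)+\sigma$.
- By (iv) with $\mathbf s'=\mathbf 0$ and the choice of $d$, $f(0)\ge0$.
- For $i=x$ the state is not reduced, so $\tau<\infty$ surely. By (ii), $f(x)\le-\sigma$.

We also claim that $|f(i+1)-f(i)|\le\sigma/3$. Let $S_m$ refer to the state defining $f(i)$. If adding $\mathbf e_x$ changes $\tau$, then its new value $m$ satisfies $m\ge x$, $B_{m-1}=S_m$ and $B_{x-1}\ge S_x$. Therefore
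$$0\le B_{x-1}-S_x=(S_m-S_x)-(B_{m-1}-B_{x-1})\le Z .$$
The claim follows from Lemma 4(iv) and the choice of $x$.

Take the first $i$ with $f(i)\le-\sigma/3$. Then $f(i)>-2\sigma/3$, so $f'(i)>\sigma/3$.

Both final states satisfy $S_m\le\lambda m+2c+x+1$. By Lemma 5(b) and the choices of $X$ and $\epsilon$, their values of $a_T$ are within $\sigma/6$ of $f(i)$ and $f'(i)$ for every $T>N$. Thus $\mathbf s$ and $\mathbf s'$ are $\delta$-separated, and Lemma 6 applies. ∎

## X. Appendix B: Proofs of Lemmas

### A. Proof of Lemma 1

The state $\mathbf s^{[j]}$ has cumulative counts $(j-Q_m)^+$. Hence
$$\rho:=|r(\mathbf s)|=\min_{m\ge1}\{Q_m(\mathbf s)+m-1\}.\tag{14}$$
Put $\mathbf u=\theta\mathbf s+\mathbf e_k$ and $\mathbf u'=\theta r(\mathbf s)+\mathbf e_k$. For $m\ge0$,
$$Q_m(\mathbf u)=Q_{m+1}(\mathbf s)+1_{k>m},\qquad Q_m(\mathbf u')=\min\{Q_{m+1}(\mathbf s),\rho\}+1_{k>m}.$$
If $\rho=Q_1(\mathbf s)$, then $\mathbf u=\mathbf u'$ and we are done.

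Otherwise the minimum in (14) is attained at some $m_0\ge2$. Put $c=\rho-1+1_{k\ge m_0}$. Using $m=m_0-1$ in (14) for $\mathbf u$ and $\mathbf u'$ shows that $|r(\mathbf u)|$ and $|r(\mathbf u')|$ are at most $c$. On the other hand, $|\mathbf u|\ge|\mathbf u'|=\rho+1_{k\ge1}>c$. So removing the most imminent task changes neither $r(\mathbf u)$ nor $r(\mathbf u')$.

Finally, $c\le\rho$ gives $\min\{Q_m(\mathbf u),c\}=\min\{Q_m(\mathbf u'),c\}$ for all $m$. The two states thus have the same $c$ least imminent tasks, so $r(\mathbf u)=r(\mathbf u')$. ∎

### B. Proof of Lemma 2

A state is reachable exactly when $(0,n_N,\dots,n_1)$ is reduced in dimension $N+1$. This gives the count $C_{N+1}$.

Since $Q_m(\Phi\mathbf s)\le Q_{m+1}(\mathbf s)+1$ for $m<N$, the dynamics preserve reachability. Conversely, number the slots from 0 and let task $i$ arrive in slot $N-i$ with deadline $d_i+i-1\le N$. With no processing and no AMA visits, this produces the required state at time $N$.

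For a reachable reduced state with $N-w$ tasks, put $y_i=d_i+i-(N-w+2)$. The conditions on the state become $0\le y_i\le w-1$ and $y_{i+1}\le y_i+1$.

Regard the $y_i$ as the starting heights of successive up steps. This gives a bijection with the $\pm1$ walks in $[0,w]$ from $w$ to $0$ of length $2N-w$. Diagonalizing the adjacency matrix of the path on $w+1$ vertices gives (3).

Prepend $w+1$ up steps and one down step to such a walk. The result is a Dyck path of semilength $N+1$ that reaches its maximum height only at the end of its initial ascent. Such paths are called rushed, and each arises exactly once. The number of rushed paths of semilength $n$ is $\Theta(4^ne^{-\kappa n^{1/3}}n^{-5/6})$ by [10, Theorem 5.1], as restated in [9, Theorem 4]. ∎

### C. Proof of Lemma 3

We follow the method of [6], [7]. A function $f$ on $\mathbb Z^n$ is *$L^\natural$-convex* if $(\mathbf v,\xi)\mapsto f(\mathbf v-\xi\mathbf 1)$ is submodular. We use these standard facts [8, Chapter 7]:

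- The class contains linear functions, and the $\{0,+\infty\}$ indicators of coordinate bounds and difference constraints.
- It is closed under positive combinations, translations, and minimization over some coordinates when the result is not $-\infty$.

By the definition, it is also closed under identifying coordinates and under passing to $(\mathbf v,L)\mapsto f(\mathbf v-L\mathbf 1)$. The definition also shows that $L\mapsto f(\mathbf v-L\mathbf 1)$ is convex.

View costs as functions on $\mathcal K=\{\mathbf S\in\mathbb Z^N:0\le S_1\le\dots\le S_N\}$, equal to $+\infty$ elsewhere. If $f$ is $L^\natural$-convex and nondecreasing on $\mathcal K$, define
$$\hat f(\mathbf v)=\min\{f(\mathbf S):\mathbf S\in\mathcal K,\ \mathbf S\ge\mathbf v\}.$$
This function is $L^\natural$-convex and nondecreasing on $\mathbb Z^N$. It equals $f(\mathbf v^+)$ whenever $v_1\le\dots\le v_N$. With $\mathbf I_k=(1_{1\le k\le m})_{m=1}^N$, equations (1) and (2) become
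$$W_T(\mathbf S)=C_pS_1+\mathbb E\,\hat J_{T-1}\big((S_2,\dots,S_N,S_N)-(S_1+b)\mathbf 1+\mathbf I_k\big),$$
$$J_T(\mathbf S)=qW_T(\mathbf S)+p_u\min_{L\ge0}\{C_oL+\hat W_T(\mathbf S-L\mathbf 1)\}.$$

Assume inductively that $J_{T-1}$ is $L^\natural$-convex and nondecreasing, and that it increases by at most $C_p$ under $\mathbf S\mapsto\mathbf S+\mathbf 1$. The last property passes to $\hat J_{T-1}$. It makes the first formula nondecreasing in $S_1$, and monotonicity in the other coordinates is immediate. The closure rules then show that $W_T$ and $J_T$ are $L^\natural$-convex and nondecreasing.

Adding $\mathbf 1$ raises $W_T$ by $C_p$. It raises the minimum over $L$ by at most $C_o$, since we may replace $L$ by $L+1$. This completes the induction.

Adding any task changes $\mathbf S$ by a vector between $\mathbf 0$ and $\mathbf 1$, which gives the bound $C_p$. Convexity in $j$ is convexity of $L\mapsto\hat W_T(\mathbf S-L\mathbf 1)$. ∎

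### D. Proof of Lemma 4

We use induction on the largest deadline. The function $\psi$ is increasing, with slopes $q$ and $1$, and $\psi(v)\ge v$. When $n_1=0$, the value $\tau(\mathbf s)$ is one plus the value of $\tau$ at the successor state in (6).

**(i)** The case $d=1$ is immediate. Otherwise each successor is empty or has earliest deadline at least $d-1$. Now use $\psi(-\eta q^{d-2})=-\eta q^{d-1}$.

**(ii)** The case $d=1$ is immediate. In the processing branch, use $\psi(a)\le\mathbb P(\tau=\infty)$. In the other branch, use the induction hypothesis and $\psi(v-v')\le v-qv'$ for $v,v'\ge0$.

**(iii)** By (6) and (i), $a(\mathbf s)\ge\mu\,a((\theta\mathbf s)^-)-\eta q^{d-1}$. The state $(\theta\mathbf s)^-$ is reduced and has $K-1$ tasks, so
$$a((\theta\mathbf s)^-)\ge\mu^{K-1}-(K-1)\eta q^{d-2}.$$
This also holds for $K=1$. Now use $\mu\le q$.

**(iv)** If both states have a task with deadline 1, their values agree. If exactly one does, the probability is 1. Otherwise both satisfy (6), which also holds at $\mathbf 0$. Use the same $b$ for both and the fact that $\psi$ is 1-Lipschitz.

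**(v)** For $d=1$, part (i) bounds the difference below by $\eta-\eta q=\eta p_u$. For $d\ge2$, the processing branches coincide. The other branch contributes at least $(1-\mu)q$ times the difference for the shifted states. ∎

### E. Proof of Lemma 5

If $\mathbf s=\mathbf 0$, both values equal 1. If $n_1>0$ and $X\ge1$, both equal $-\eta$. For $\mathbf s\neq\mathbf 0$ with $n_1=0$, equation (1) gives
$$a_T(\mathbf s)=\mathbb E\big[1-J_{T-1}(\Phi\mathbf s)+J_{T-1}(\Phi(\mathbf s^-))\big].\tag{15}$$
The bracket lies in $[-\eta,1]$ by Lemma 3. If $k=0$ or $k\ge d_{\min}(\mathbf s)$, then $\Phi(\mathbf s^-)=(\Phi\mathbf s)^-$. In that case the bracket equals $\psi(a_{T-1}(\Phi\mathbf s))$ by (5).

**(a)** Compare (15) with (6) and use induction on $X$. Each step adds an error of at most $(1+\eta)(1-p_0)$.

**(b)** We again use induction on $X$, with two cases.

*Case 1: $\mathbf s\ne\mathbf 0$ and $\mathbf s_{\le X}=\mathbf 0$.* We must show that $W_T(\mathbf s)-W_T(\mathbf s^-)\le C_p\pi_X(\mathbf s)$.

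Run two systems on the same events, with no offloading in the first slot. System 1 starts at $\mathbf s^-$ and acts optimally. System 2 starts at $\mathbf s$ and offloads tasks with the same deadlines as system 1. By the monotonicity in Lemma 3, offloading tasks other than the most imminent cannot help. So system 2 has expected cost at least $W_T(\mathbf s)$.

System 2 holds one extra task until that task expires or system 1 wastes a processing opportunity. After either event the systems coincide. The identity of the extra task may change when a task is processed, but its absolute deadline never decreases. Each task processed by system 2 has an absolute deadline no later than that of the extra task.

Number the slots from 1, and suppose that the extra task expires in slot $m$. Then $m\ge d_{\min}(\mathbf s)>X$. System 2 has used all $B_{m-1}$ earlier opportunities on other tasks with absolute deadlines at most $m$. Hence $S_m+A_{m-1}>B_{m-1}$. This expiration is the only possible additional cost, which proves the bound.

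*Case 2: $2\le d_{\min}(\mathbf s)\le X$.* The event $1\le k<X$ contributes an error of at most $(1+\eta)(p_1+\dots+p_X)$.

Outside this event, the bracket in (15) is $\psi(a_{T-1}(\Phi\mathbf s))$. Also, $(\Phi\mathbf s)_{\le X-1}$ is the corresponding successor of $\mathbf s_{\le X}$ in (6). For $m\ge X$ we have
$$S_m(\Phi\mathbf s)\le S_{m+1}(\mathbf s)+1_{k\ge1}-b .$$
So the expectation of $\pi_{X-1}(\Phi\mathbf s)$ over these outcomes is at most $\pi_X(\mathbf s)$. The induction hypothesis and the Lipschitz property of $\psi$ finish the proof. ∎

### F. Proof of Lemma 6

By Lemma 2, each state in $\mathcal F$ occurs at time $N$ along some history of positive probability. Suppose that two of these histories give the same label.

Extend both by a separating sequence and then an AMA visit. The events and queue lengths agree, so the labels continue to agree and the decisions are the same. More than $N$ slots remain, so no task has been deleted.

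By Section V-A, a $\delta$-optimal decision must keep all tasks in one state and must not do so in the other. This is a contradiction, so $|\mathcal Z_N|\ge|\mathcal F|$. ∎

## XI. Appendix C: Proof of Proposition 1

We first show that $\mathbf s$ is lean exactly when, for some $1\le d\le N$, both $\mathbf s_{\le d}$ and $\mathbf s-\mathbf s_{\le d}$ are reduced.

Given such a split, $\gamma(\mathbf s)$ agrees with $\mathbf s$ up to $d$, and $r(\mathbf s)$ agrees with it beyond $d$. So $\mathbf s$ is its own lean state.

Conversely, consider the lean state of any $\mathbf s$. It is empty if $r(\mathbf s)$ is empty. Otherwise, put $d_0=d_{\min}(r(\mathbf s))\ge2$. The lean state agrees with $\gamma(\mathbf s)$ below $d_0$, with $r(\mathbf s)$ above $d_0$, and with one of them at $d_0$. It therefore splits at $d_0-1$ or at $d_0$.

**Upper bound.** By the ballot formula, the number of reduced states with $n_1=\dots=n_d=0$ is
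$$G_{N,d}=\frac{d+1}{N+1}\binom{2N-d}{N}.$$
So the number of lean states is at most
$$\Sigma_N=\sum_{d=1}^NC_d\,G_{N,d}=\frac1{N+1}\sum_{d=1}^N\binom{2d}{d}\binom{2N-d}{N}.$$
Let $I$ have the negative binomial law $\mathbb P(I=i)=\binom{N+i}{N}4^{-i}(3/4)^{N+1}$. Its mean is $(N+1)/3$ and its variance is $4(N+1)/9$. Using $\binom{2d}{d}=\Theta(4^d/\sqrt d)$ and Chebyshev's inequality, we get
$$\Sigma_N=\Theta\Big(N^{-1}(16/3)^N\,\mathbb E\big[(N-I)^{-1/2};\,I<N\big]\Big)=\Theta\big((16/3)^NN^{-3/2}\big).$$

**Lower bound.** Fix $3\le d\le N-1$. Choose $\mathbf s_{\le d}$ reduced with exactly $d-1$ tasks, in $C_{d-1}$ ways. Choose the remainder reduced with $n_{d+1}\ge2$. Subtracting two from $n_{d+1}$ and shifting all deadlines down by two shows that there are $G_{N-2,d-2}$ such choices.

The first index $m$ with $S_m>m-1$ is then $d+1$, so different values of $d$ give different states. The number of lean states is at least
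$$\sum_{d=3}^{N-1}C_{d-1}G_{N-2,d-2}\ge\Sigma_{N-2}-C_{N-2}=\Omega\big((16/3)^NN^{-3/2}\big).\qquad∎$$
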